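# On the Distance from Globally Independent Priors to Dirichlet Mixtures for Discrete DAG Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study positive, twice differentiable priors that satisfy global parameter independence in every complete DAG model on $n$ discrete variables. Rusakov and Geiger showed that such a prior need not be Dirichlet, so the assumption of local independence is not redundant. We ask how much data is needed to see the difference.

We prove that for binary variables the law of $N$ cases under any such prior is within total variation $32N/2^n$ of their law under a mixture of Dirichlet priors with the same margins. An explicit prior attains the order $\min\{1,N/2^n\}$ for every $N\ge2$. For a bounded number of states per variable and fixed $N\ge 2$, the worst-case distance is again of order $2^{-n}$. If in addition the margins are uniform, the least number of cases at which a constant distance is possible is of order $\prod_i d_i/\sqrt{d_i-1}$, where $d_i$ is the number of states of the $i$th variable.

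## 1 Introduction

A discrete DAG model describes a joint distribution by one conditional probability table for each node. Bayesian learning of such models requires a prior on these tables. Two assumptions are customary. *Global independence* says that the tables of different nodes are independent. *Local independence* says that the rows of each table are independent.

Imposed on all complete DAGs, the two assumptions force a Dirichlet prior [8, 10], even when no density is assumed [12]. For Gaussian models with at least three nodes, global independence alone forces the conjugate prior [9]. The discrete case is different. Geiger and Heckerman [8] gave non-Dirichlet globally independent priors for two binary variables. Rusakov and Geiger [15] constructed them for all networks, and showed that they contain an arbitrary function. These results are exact characterizations. We know of no earlier bound on the effect that the arbitrary function can have on data.

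This paper determines how far the examples of [15] can be pushed. One way to violate local independence is to draw the Dirichlet hyperparameters at random while keeping their margins fixed. We show that every positive, twice differentiable, globally independent prior behaves on a finite sample almost like such a mixture. The table gives the worst-case total variation distance on $N\ge2$ cases. Here $d_1\le d_2$ are the two smallest numbers of states and $c>0$ is an absolute constant.

| Variables | Upper bound | Lower bound |
|---|---|---|
| binary | $32N/2^n$ | $c\min\{1,N/2^n\}$ |
| arbitrary | $d_1d_2\binom N2/2^n$ | $c\min\{1,N/2^n\}$ |

The upper bounds depend neither on the hyperparameters nor on the arbitrary function. For uniform margins, as in the BDe score with a uniform prior network, we also find the critical sample size up to factors depending on the largest number of states.

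The closest quantitative results are the finite de Finetti and conditional limit theorems of Diaconis and Freedman [4, 5]. The latter treat identically distributed variables conditioned on their sum. Gamboa and Venker [7] prove limit theorems under several linear constraints. We borrow from [5] the idea of comparing a conditioned law with an unconditioned law of the same mean. In our problem the summands have arbitrary unequal scales, there may be exponentially many constraints, and the data select coordinates according to their size. We therefore use no central limit theorem, and instead follow a covariance matrix as the cases arrive, in the spirit of localization schemes [3].

## 2 DAG Models

Let $X_1,\dots,X_n$, with $n\ge2$, have $2\le d_1\le\dots\le d_n=d$ states. A *cell* is a joint state, and a *table* is a real function on the cells. We write $v(S)$ for the sum of a table over a set $S$, $|v|$ for its total, and $e_x$ for the indicator of a cell $x$.

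A *line in direction $i$* is a set of $d_i$ cells that differ only in coordinate $i$. Let $L$ be the span of the indicators of all lines. Equivalently, $L$ consists of sums of functions that each omit a variable. Let $V=L^\perp$, and let $\Pi$ be the orthogonal projection onto $V$. Put
$$D=\prod_i d_i,\qquad r=\dim V=\prod_i(d_i-1).$$
By symmetry, $\Pi_{xx}=r/D$. For binary variables $V$ is spanned by the parity table $\chi_x=(-1)^{x_1+\dots+x_n}$.

A complete DAG model represents every positive table $\theta$ with $|\theta|=1$. The parameters of a node are its conditional probabilities given the preceding nodes. We call $T=\Pi\log\theta$ the *top interaction* of $\theta$.

### 2.1 Parameter Priors

We use the assumptions of [15], and call a prior *admissible* if it satisfies both.

**Assumption 1 (Regularity)** The prior has an everywhere positive, twice differentiable density $p(\theta)$.

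**Assumption 2 (Global independence)** In every complete DAG model, the parameters of the $n$ nodes are mutually independent.

**Theorem 1 (Rusakov and Geiger [15, Theorem 2 and Lemma 3])** *For each $i$, an admissible density is a product of powers of the $\theta_x$ times a function of the cross-product ratios of the two-way table of $X_i$ against the remaining variables.*

The following consequence is proved in [15] for binary variables and proposed there in general. Appendix A.1 gives the short deduction.

**Lemma 2** *Every admissible density has the form*
$$p(\theta)\propto H(T)\prod_x\theta_x^{\alpha_x-1}\tag{1}$$
*for a positive table $\alpha$. Conversely, every density (1) satisfies Assumption 2. Under it, the marginal table of any $n-1$ variables is Dirichlet, with the corresponding line sums of $\alpha$ as parameters.*

The line sums of $\alpha$ are thus determined by the prior, and we call them its *margins*. The total $a=|\alpha|$ is its *equivalent sample size*. The margins are *uniform* if they are those of a constant table.

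### 2.2 Distance from Dirichlet Mixtures

For a prior $\pi$, let $P^N_\pi$ be the law of cases $Z_1,\dots,Z_N$ obtained by drawing $\theta$ from $\pi$ and then sampling independently from $\theta$.

**Definition** For an admissible prior $\pi$, let
$$\Delta_N(\pi)=\inf_{\pi'}\mathrm{TV}(P^N_\pi,P^N_{\pi'}),$$
where $\pi'$ ranges over mixtures of Dirichlet priors that all have the margins of $\pi$.

Each such $\pi'$ has the form (1), so it is globally independent. It is locally independent given its hyperparameter, and it agrees with $\pi$ on every proper subset of the variables. Note that $\Delta_N$ is nondecreasing in $N$.

Mixing cannot be avoided. For binary variables, take the equal mixture of $\mathrm{Dir}(2+\chi)$ and $\mathrm{Dir}(2-\chi)$. It has $E\chi_{Z_1}=0$ and $E\chi_{Z_1}\chi_{Z_2}\ge1/4$. A single Dirichlet prior with the same margins has $E\chi_{Z_1}\chi_{Z_2}\le(E\chi_{Z_1})^2+1/8$. The two are therefore at distance at least $1/20$ on two cases, for every $n$.

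## 3 Priors with a Fixed Top Interaction

For $t\in V$, let $\mu_{\alpha,t}$ be the law of the table $\Gamma=e^u$, where $u$ has density proportional to
$$\exp\Big(\langle\alpha,u\rangle-\sum_xe^{u_x}\Big)\quad\text{on }t+L,$$
whenever this function is integrable. It is integrable if $\alpha$ is positive. The law depends on $\alpha$ only through its line sums. Let $\pi_{\alpha,t}$ be the law of $\theta=\Gamma/|\Gamma|$. This is the Diaconis–Ylvisaker prior [6, 11] of a log-linear model with offset $t$.

The next property is of the kind used in Gibbs samplers for conjugate priors [13].

**Lemma 3** *Partition the cells into blocks whose indicators lie in $L$. Under $\mu_{\alpha,t}$ the block sums $\Gamma(\ell)$ are independent $\mathrm{Gamma}(\alpha(\ell),1)$ variables, independent of the proportions $Q_x=\Gamma_x/\Gamma(\ell)$, $x\in\ell$.*

**Proof:** Write $u=u'+\sum_\ell z_\ell1_\ell$, where $u'\in t+L$ sums to zero on every block. Then $Q$ is a function of $u'$. For fixed $u'$, the variable $y_\ell=\log\Gamma(\ell)$ is a translate of $z_\ell$. The density is a function of $u'$ times $\prod_\ell\exp(\alpha(\ell)y_\ell-e^{y_\ell})$. ■

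Taking a single block shows that $|\Gamma|$ is independent of $\theta$. Taking parallel lines shows that $m=E\Gamma$ has the line sums of $\alpha$. Put $s=|m|$ and $M=\mathrm{diag}(m)$, and define
$$R=M-\mathrm{Cov}(\Gamma),\qquad B=M^{-1/2}RM^{-1/2}.$$
Both matrices would vanish for independent gamma variables, that is, for a Dirichlet prior.

Let $m^x$ be the mean of $\mu_{\alpha+e_x,t}$. Since $m_xm^x_y=E\Gamma_x\Gamma_y$, we have
$$m^x=m+e_x-Re_x/m_x.\tag{2}$$
For $i\ne j$, let $S_{ij}(x)$ be the set of cells other than $x$ that agree with $x$ outside coordinates $i$ and $j$. The symbol $\preceq$ denotes the positive semidefinite order.

**Lemma 4** *The following hold for every $\mu_{\alpha,t}$.*

*(a) $0\preceq B\preceq I$, and the columns of $R$ lie in $V$.*

*(b) For a partition as in Lemma 3 and any table $v$,*
$$v^TRv\le\sum_{\{x,y\}}E[\Gamma_x\Gamma_y]\,(v_x-v_y)^2,$$
*where the sum is over unordered pairs in a common block.*

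*(c) $R\preceq2\,\mathrm{diag}\big(m_x\,m(S_{ij}(x))\big)$ for all $i\ne j$.*

**Proof:** (a) Marginals of log-concave functions are log-concave [14]. Hence
$$\Psi(b)=-\log\int_{t+L}\exp\Big(\langle\alpha,u\rangle-\sum_xe^{u_x+b_x}\Big)du$$
is convex. Its Hessian at zero is $R$. For $f\in L$ we have $\Psi(b+f)=\Psi(b)+\langle\alpha,f\rangle$, so $Rf=0$. The bound $R\preceq M$ is immediate.

(b) By Lemma 3,
$$\mathrm{Var}\langle v,\Gamma\rangle\ge E\,\mathrm{Var}(\langle v,\Gamma\rangle\mid Q)=\sum_\ell m(\ell)\,E\Big(\sum_{x\in\ell}Q_xv_x\Big)^2.$$
Subtracting from $\sum_xm_xv_x^2$ gives
$$v^TRv\le\sum_\ell m(\ell)\sum_{\{x,y\}\subset\ell}E[Q_xQ_y](v_x-v_y)^2.$$
Now use $E\Gamma_x\Gamma_y=m(\ell)(m(\ell)+1)E[Q_xQ_y]$.

(c) Apply (b) to the lines in direction $i$, and use $(v_x-v_y)^2\le2v_x^2+2v_y^2$. The coefficient of $v_x^2$ is $2m_x\sum_ym^x_y$, where $y\ne x$ runs over the line of $x$. The line through $y$ in direction $j$ avoids $x$, so $m^x$ and $m$ have the same sum on it. This sum bounds $m^x_y$, and these lines are disjoint subsets of $S_{ij}(x)$. ■

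### 3.1 The Predictive Distributions

Under (1), the conditional law of $\theta$ given $T=t$ is $\pi_{\alpha,t}$. We approximate it by the Dirichlet prior whose hyperparameter is the mean of $\mu_{\alpha,t}$. The resulting mixture is
$$\pi'=E\big[\mathrm{Dir}\big(a\,E[\theta\mid T]\big)\big],\tag{3}$$
and all its components have the required margins. By convexity of total variation, it suffices to bound the distance for each $t$.

So fix $t$, and replace $\alpha$ by the mean of $\mu_{\alpha,t}$, which leaves this law unchanged. Write
$$\delta_N=\mathrm{TV}\big(P^N_{\pi_{\alpha,t}},P^N_{\mathrm{Dir}(\alpha)}\big).$$
After a table of counts $c$ is observed, the posterior is $\pi_{\alpha+c,t}$. Let $m(c),R(c),B(c)$ refer to $\mu_{\alpha+c,t}$. The two predictive distributions are
$$\frac{m(c)}{a+|c|}\qquad\text{and}\qquad\frac{\alpha+c}{a+|c|}.\tag{4}$$
Let $c_k$ be the counts of the first $k$ cases.

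**Lemma 5** *Let $0\le\lambda_0\le\lambda_1\le\cdots$. Let $\mathcal C$ be a set of count tables on which the operator norm satisfies $\|B(c)\|\le\lambda_{|c|}$. Then*
$$\delta_N\le P^N_{\pi_{\alpha,t}}(c_k\notin\mathcal C\text{ for some }k<N)+\sqrt r\sum_{k=0}^{N-1}\frac{\lambda_k}{a+k}.$$

The proof is in Appendix A.2.

## 4 Multiple Node Networks: Upper Bounds

### 4.1 Binary-Valued Networks

**Theorem 6** *Every admissible prior on $n\ge2$ binary variables satisfies $\Delta_N\le32N/2^n$.*

**Proof:** We show that $\|B\|\le32s/D$ for every $\mu_{\alpha,t}$. Lemma 5 then applies with $r=1$, $\lambda_k=32(a+k)/D$, and $\mathcal C$ the set of all count tables.

By Lemma 4(a), $R=\rho\chi\chi^T$ with $\rho\ge0$. Thus $\|B\|=\rho\sum_x1/m_x$. If $z\ne x$ has the parity of $x$, then (2) gives $0<m^x_z=m_z-\rho/m_x$. There are $D/2-1\ge D/4$ such cells, so
$$\rho/m_x\le4s/D.$$

Sort each parity class by increasing $m$, and pair cells of equal rank. The indicator of a pair is orthogonal to $\chi$, so Lemma 4(b) applies to this partition. In the first $D/4$ pairs, both cells have mass at most $4s/D$. For such a pair, with $m_x\le m_y$, equation (2) gives
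$$\kappa_x:=E\Gamma_x\Gamma_y=m_x(m_y+\rho/m_x)\le8sm_x/D.$$

Let $J$ be the set of these lighter members $x$. Put $v_x=\chi_x/\kappa_x$ on $J$ and $v_x=0$ elsewhere. Lemma 4(b) gives $\rho(\sum_J1/\kappa_x)^2\le\sum_J1/\kappa_x$. Hence
$$\frac1\rho\ge\sum_{x\in J}\frac1{\kappa_x}\ge\frac D{8s}\sum_{x\in J}\frac1{m_x}\ge\frac D{32s}\sum_x\frac1{m_x}.$$
For the last step, the first $D/4$ pairs carry at least half of $\sum_x1/m_x$, and their lighter members carry at least half of that. ■

### 4.2 The General Network

**Theorem 7** *Every admissible prior on $n\ge2$ variables satisfies*
$$\Delta_N\le d_1d_2\binom N2\,2^{-n}.$$

**Proof:** Let $g_x(y)=\prod_i(1[y_i=x_i]-\frac12)$. Expanding the product shows that $g_x-e_x\in L$. So every $v\in V$ satisfies
$$|v_x|=|\langle v,g_x\rangle|\le2^{-n}\|v\|_1.$$
Write $\|R\|_1=\sum_{x,y}|R_{xy}|$. Applying this inequality to each column of $R$ gives $\mathrm{tr}\,R\le2^{-n}\|R\|_1$.

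Put $\omega_x=(2m_xm(S_{12}(x)))^{1/2}$ and $\Omega=\mathrm{diag}(\omega)$. By Cauchy–Schwarz, $(\sum_x\omega_x)^2\le2d_1d_2s^2$. By Lemma 4, $R\succeq0$ and $\Omega^{-1}R\Omega^{-1}\preceq I$. Therefore
$$\|R\|_1^2\le\Big(\sum_x\omega_x\Big)^2\mathrm{tr}(\Omega^{-1}R\Omega^{-1}R)\le2d_1d_2s^2\,\mathrm{tr}\,R\le2^{1-n}d_1d_2s^2\|R\|_1.$$
Thus $\|R\|_1\le2^{1-n}d_1d_2s^2$ for every $\mu_{\alpha,t}$.

The difference $m(c_k)-\alpha-c_k$ starts at zero. By (2), it changes by $-Re_x/m_x$ when the next case is $x$, which has probability $m_x/(a+k)$. Hence
$$E\|m(c_k)-\alpha-c_k\|_1\le\sum_{j<k}\frac{E\|R(c_j)\|_1}{a+j}\le2^{1-n}d_1d_2\,k(a+k).$$
The expected total variation distance between the distributions (4) is therefore at most $d_1d_2k/2^n$. Couple the two sequences step by step and sum over $k<N$. ■

The next bound is linear in $N$ for any numbers of states, at the price of involving the margins.

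**Theorem 8** *Let an admissible prior have equivalent sample size $a$ and largest line sum $w$. Put $\tau_N=\sum_{k=0}^{N-1}1/(a+k)$. Then*
$$\Delta_N\le\sqrt r\,\tau_N\min\{1,(2d)^9w\}.$$
*In particular, if the margins are uniform,*
$$\Delta_N\le(2d)^{10}\frac{\sqrt r}D\min\{N,\;1+a(1+\log N)\}.\tag{5}$$

The proof is in Appendix A.3. Note that $\sqrt r/D\le2^{-n}$. For uniform margins with $a$ and $d$ fixed, (5) shows that a constant distance requires a sample that is doubly exponential in $n$.

## 5 Non-Dirichlet Priors: Lower Bounds

Our examples are the admissible priors
$$p(\theta)\propto e^{-\gamma\|T\|^2}\prod_x\theta_x^{A-1},\tag{6}$$
which have uniform margins and $a=AD$. For large $A$ and $\gamma$ they make $\Pi\theta$ smaller than any Dirichlet prior with the same equivalent sample size allows. Mixing cannot imitate this.

**Lemma 9** *For every $A\ge2$ there is a $\gamma$ such that (6) satisfies $E\|\Pi\theta\|^2\le2r/a^2$.*

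We denote this prior by $\pi^A$.

**Lemma 10** *There is an absolute constant $\eta\in(0,1)$ such that every Dirichlet prior with equivalent sample size $a'\ge2D$ satisfies*
$$P\big(\|\Pi\theta\|^2\ge\eta r/(a'D)\big)\ge0.99.$$

When $a'=a$, the scales in the two lemmas differ by a factor of order $A$. Detecting this difference gives our lower bounds.

**Theorem 11** *There are absolute constants $c,C,A_0>0$ such that the following hold for all $n\ge2$ and all $2\le d_1\le\dots\le d_n$.*

*(a) Some admissible prior satisfies $\Delta_N\ge c\min\{1,N/2^n\}$ for all $N\ge2$.*

*(b) If $A\ge A_0$, $a=AD$ and $N\ge C\sqrt{d_1}\,a/\sqrt r$, then $\Delta_N(\pi^A)\ge0.9$.*

The lemmas are proved in Appendix A.4 and the theorem in Appendix A.5. Together with Theorems 6–8 they give the main result.

**Corollary 12** *Let suprema be taken over admissible priors on $n\ge2$ variables.*

- *For binary variables and $N\ge2$, $\sup\Delta_N$ is of order $\min\{1,N/2^n\}$, with absolute constants.*
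- *For any variables and $N\ge2$, $\sup\Delta_N$ is of order $2^{-n}$, with constants depending only on $N,d_1,d_2$.*
- *The least $N$ for which some admissible prior with uniform margins has $\Delta_N\ge1/2$ is of order $D/\sqrt r=\prod_id_i/\sqrt{d_i-1}$, with constants depending only on $d$.*

## 6 Discussion

Local independence is needed for the exact characterization of the Dirichlet prior [15]. We have shown that, for admissible priors with boundedly many states, dropping it has an exponentially small effect on a sample of fixed size, beyond making the hyperparameter random. Theorem 11 shows that the exponent is optimal.

This has a direct meaning for learning. In the construction of [9], the score of a DAG is a product of ratios of marginal likelihoods of subsets of the variables. At most one factor involves all $n$ variables. Hence the ratio of the scores under $\pi$ and under the mixture (3) is either $1$ or $\Lambda=dP^N_\pi/dP^N_{\pi'}$. Under $P^N_{\pi'}$, the expectation of $|\Lambda-1|$ is at most twice our upper bounds. This is a statement about typical data, and not about every data set.

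Two questions remain open. For bounded nonbinary state spaces and arbitrary margins, our bounds place the critical sample size between the orders $2^{n/2}$ and $2^n$, and we expect the latter to be correct. We also do not know whether the logarithmic dependence on $N$ in (5) is sharp when $a$ is much smaller than $D$.

## A Proofs and Derivations

### A.1 The Proof of Lemma 2

For a table $u$, put $\theta=e^u/|e^u|$ and $q(u)=p(\theta)\prod_x\theta_x$. Up to a constant, $q$ is the density of $\log\theta$ modulo constant tables. By Theorem 1, for each $i$,
$$\log q(u)=\langle\alpha^{(i)},u\rangle-a_i\log|e^u|+h_i(u),\qquad a_i=|\alpha^{(i)}|.$$
Here $h_i$ is unchanged when we add to $u$ a function of $x_i$ alone, or a function that omits $x_i$.

Every $h_i$ is invariant along a nonconstant function of $x_1$, while $\log|e^u|$ is strictly convex in that direction. So the $a_i$ have a common value $a$.

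Let $F(u)=\log q(u)+a\log|e^u|$. Then $F(u+f)-F(u)=\langle\alpha^{(i)},f\rangle$ whenever $f$ omits $x_i$. Such $f$ span $L$. Hence for all $f\in L$ the increment equals $\langle\alpha,f\rangle$, for a fixed table $\alpha$ with $|\alpha|=a$. This is (1), except that $\alpha$ need not yet be positive.

We have $a>0$. Otherwise $q$ would be log-convex, and so not integrable, on each translate of $L$ modulo constants. Multiply $\theta$ by an independent $\mathrm{Gamma}(a,1)$ variable. The logarithm of the product has density proportional to $H(\Pi u)\exp(\langle\alpha,u\rangle-|e^u|)$. Thus $\mu_{\alpha,t}$ is defined for almost every $t$, and it is the conditional law of the product given $T=t$.

By Lemma 3, the mean of one such law is a positive table with the line sums of $\alpha$. Replacing $\alpha$ by this table changes only $H$.

For the converse, fix an ordering and write $\log\theta$ as the sum of the logarithms of the $n$ conditional tables. All terms except the last lie in $L$. So $H(T)$ reweights only the parameters of the last node. Under $\mathrm{Dir}(\alpha)$ the parameters of different nodes are independent, and both assertions follow. ■

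### A.2 The Proof of Lemma 5

Fix $c$. Write $b=\alpha+c$, $m=m(c)$, $s=|m|=|b|$ and $j_x=B_{xx}$. Put
$$\varphi_x=m_x\log\frac{m_x}{b_x}-m_x+b_x\ge0,\qquad K(c)=\sum_x\varphi_x=\sum_xm_x\log\frac{m_x}{b_x}.$$
The relative entropy between the distributions (4) is $K(c)/s$. We first prove
$$\sum_x\frac{m_x}sK(c+e_x)\le K(c)+\frac{\|B\|K(c)+\mathrm{tr}\,B^2}s.\tag{7}$$

Since $\sum_xm_xm^x_y=E[|\Gamma|\Gamma_y]=(s+1)m_y$, we have
$$\sum_xm_xK(c+e_x)=(s+1)K(c)+\sum_xm_x\Big[\sum_ym^x_y\log\frac{m^x_y}{m_y}-m^x_x\log\frac{b_x+1}{b_x}\Big].$$
For $y\ne x$, the inequality $\log z\le z-1$ and (2) give
$$m^x_y\log(m^x_y/m_y)\le(m^x_y-m_y)+B_{xy}^2/m_x.$$
Also $m^x_x=m_x+1-j_x$ and $\sum_{y\ne x}(m^x_y-m_y)=j_x$. Therefore
$$\sum_xm_xK(c+e_x)\le sK(c)+\sum_{x\ne y}B_{xy}^2+\sum_xG_x,$$
where, omitting the subscript $x$,
$$G=m\Big[(m+1-j)\log\frac{m+1-j}{b+1}-(m-j)\log\frac mb+j\Big].$$

If $j<m$, the log-sum inequality bounds the first term in brackets by $(m-j)\log((m-j)/b)$. Hence
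$$G\le m[(m-j)\log(1-j/m)+j]\le j^2.$$
If $j\ge m$, that term is nonpositive, because $0<m+1-j\le1$. Since $m\log(m/b)\le\varphi+m$, we get
$$G\le(j-m)(\varphi+m)+mj\le j\varphi+j^2.$$
In both cases $G_x\le\|B\|\varphi_x+B_{xx}^2$, which proves (7).

Let $\sigma$ be the first $k$ with $c_k\notin\mathcal C$. Put $K_k=E[K(c_k)1_{k<\sigma}]$, $\varepsilon_k=\lambda_k/(a+k)$ and $\varepsilon=\sum_{k<N}\varepsilon_k$. We may assume $\varepsilon\le1$, since otherwise the lemma is trivial.

The rank of $B$ is at most $r$, so (7) gives
$$K_{k+1}\le(1+\varepsilon_k)K_k+r\lambda_k\varepsilon_k,\qquad K_0=0.$$
Thus $K_k\le e^\varepsilon r\lambda_k\sum_{i<k}\varepsilon_i$ for $k<N$.

Consider the process that uses the first predictive rule in (4) while $k<\sigma$, and the second afterwards. Its law is within $P(\sigma<N)$ of $P^N_{\pi_{\alpha,t}}$. By the chain rule, its relative entropy with respect to $P^N_{\mathrm{Dir}(\alpha)}$ is
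$$\sum_{k<N}\frac{K_k}{a+k}\le e^\varepsilon r\varepsilon^2/2.$$
Pinsker's inequality bounds the corresponding distance by $e^{1/2}\sqrt r\,\varepsilon/2\le\sqrt r\,\varepsilon$. ■

### A.3 The Proof of Theorem 8

Lemma 5 with $\lambda_k=1$ gives $\delta_N\le\sqrt r\,\tau_N$.

Put $z=2dw\tau_N$. It remains to show that $\delta_N\le(2d)^8\sqrt r\,z$, and we may assume $z\le(2d)^{-8}$. Since $w\tau_N\ge w/a\ge d^{1-n}$, this forces $n\ge10$.

Choose $h=\lfloor n/2\rfloor$ disjoint pairs of directions. For each cell $x$ they define disjoint sets $S^1(x),\dots,S^h(x)$ of the form $S_{ij}(x)$. Call such a set *clean* if the counts vanish on it. It is covered by at most $2d$ lines contained in it, so a clean set has $m(c)$-mass at most $2dw$.

Let $\mathcal C$ consist of the count tables for which every cell $x$ has $h_x\ge h/2$ clean sets. For $c\in\mathcal C$ and any table $v$, put $v^l_x=v_x/h_x$ if $S^l(x)$ is clean, and $v^l_x=0$ otherwise. Then $v=\sum_lv^l$, and Lemma 4(a),(c) gives
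$$v^TRv\le h\sum_l(v^l)^TRv^l\le4dwh\sum_x\frac{m_xv_x^2}{h_x}\le8dw\sum_xm_xv_x^2.$$
Thus $\|B\|\le8dw$ on $\mathcal C$.

To leave $\mathcal C$, the cases must hit at least $q=\lceil h/2\rceil$ of the sets of some cell. The first hits occur at distinct steps. A set that is clean after $k$ cases is hit next with conditional probability at most $2dw/(a+k)$. A union bound over the cell, the sets and the steps bounds the probability of leaving $\mathcal C$ by $D2^hz^q$.

For $n\ge10$ we have $q-1\ge n/8$, and $D2^h\le(2d)^n$. So this probability is at most $z$. Lemma 5 now gives $\delta_N\le z+4\sqrt r\,z$, which suffices.

For (5), use $w=ad/D$ and $a\tau_N\le\min\{N,1+a(1+\log N)\}$. ■

### A.4 The Proofs of Lemmas 9 and 10

**Proof of Lemma 9:** First take $\mu_{\alpha,0}$ with $\alpha\equiv A$. Its mean is $A$ in every cell, by symmetry.

The Brascamp–Lieb inequality [1] states that a probability density $e^{-\Phi}$ with $\nabla^2\Phi\succ0$ satisfies
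$$\mathrm{Var}\,F\le E\sup_{f\ne0}\frac{(\partial_fF)^2}{\partial_f^2\Phi}.$$
Apply it on $L$ to $F=\langle v,\Gamma\rangle$, with $v\in V$. Here $\partial_f^2\Phi=\sum_x\Gamma_xf_x^2$. Since $v\perp f$, we have $\partial_fF=\sum_xv_x(\Gamma_x-A)f_x$. Cauchy–Schwarz gives
$$\mathrm{Var}\langle v,\Gamma\rangle\le\sum_xv_x^2\,E\frac{(\Gamma_x-A)^2}{\Gamma_x}=\sum_xv_x^2\,(A^2E\Gamma_x^{-1}-A).$$

Let $m^-$ be the mean of $\mu_{\alpha-e_x,0}$. Then $E\Gamma_x^{-1}=1/m^-_x$. Equation (2) and Lemma 4(a), applied to that law, give $A\le m^-_x+1$. So the last parenthesis is at most $A/(A-1)\le2$.

Summing over an orthonormal basis of $V$ gives $E\|\Pi\Gamma\|^2\le2r$. Hence
$$E\|\Pi\theta\|^2\le\frac{2r}{a(a+1)}<\frac{2r}{a^2}.$$

Under (6), $T\to0$ in probability as $\gamma\to\infty$. The law $\pi_{\alpha,t}$ is weakly continuous in $t$, by dominated convergence. So (6) converges weakly to $\pi_{\alpha,0}$, and the strict inequality persists for large $\gamma$. ■

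**Proof of Lemma 10:** The Carbery–Wright inequality [2] gives an absolute $C_0$ such that $P(Y\le\epsilon EY)\le C_0\sqrt\epsilon$ for every nonzero, nonnegative polynomial $Y$ of degree at most two in a vector with a log-concave density.

Write $\theta=\Gamma/|\Gamma|$ with independent $\Gamma_x\sim\mathrm{Gamma}(\alpha'_x,1)$. Condition on the coordinates with $\alpha'_x<1$. The others have a log-concave density, and the conditional mean of $\|\Pi\Gamma\|^2$ is at least
$$\sum_{\alpha'_x\ge1}\alpha'_x\Pi_{xx}\ge(a'-D)r/D\ge a'r/(2D).$$
Thus $P(\|\Pi\Gamma\|^2\le\epsilon a'r/(2D))\le C_0\sqrt\epsilon$. Markov's inequality gives $P(|\Gamma|>200a')\le1/200$. Take $\epsilon$ with $C_0\sqrt\epsilon\le1/200$ and $\epsilon\le1$, and put $\eta=\epsilon/80000$. ■

### A.5 The Proof of Theorem 11

**Part (a), binary variables.** Let $W=\langle\chi,\theta\rangle$, so that $W^2=D\|\Pi\theta\|^2$. Given $\theta$, the number of cases of even parity is binomial with parameters $N$ and $(1+W)/2$.

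Put $k=\lceil(N-\sqrt N)/2\rceil\ge1$ and $l=N-2k+1\ge1$. Let $g(W)$ be the probability that this number lies in $[k,N-k]$. Differentiating the two binomial tails gives
$$-g'(W)=\frac N{2^N}\binom{N-1}{k-1}(1-W^2)^{k-1}\big[(1+W)^l-(1-W)^l\big].$$
Here $l$ is of order $\sqrt N$. By Stirling's formula, $2^{-N}\binom{N-1}{k-1}$ is of order $N^{-1/2}$. So $-g'(W)$ is of order $NW$ on $[0,N^{-1/2}]$.

The function $g$ is even, nonincreasing on $[0,1]$, and takes values in $[0,1]$. Hence, with absolute constants,
$$c_1\min\{1,NW^2\}\le g(0)-g(W)\le C_1NW^2.$$

Let $2\le N\le D$. Under $\pi^A$, Lemma 9 gives
$$g(0)-Eg(W)\le2C_1N/(Aa).$$
Under any Dirichlet prior with equivalent sample size in $[2D,2a]$, Lemma 10 gives
$$g(0)-Eg(W)\ge0.99\,c_1\eta N/(2a).$$
The second bound passes to mixtures. For a sufficiently large absolute $A\ge3$, the two probabilities differ by at least $cN/D$. For $N>D$, use the monotonicity of $\Delta_N$.

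**Part (a), arbitrary variables.** Choose two states of each variable. They span a binary subcube, whose parity table, extended by zero, lies in $V$. In (1), take $\alpha=A$ on the subcube and $\alpha=\epsilon$ elsewhere, and let $H$ be the factor used for $\pi^A$ on the subcube. The normalized restriction of $\theta$ to the subcube then has the law $\pi^A$.

Each outside cell lies on a line that misses the subcube. Hence every positive $\alpha'$ with the same margins is at most $d\epsilon$ outside it. For small $\epsilon$, the normalized restriction of $\mathrm{Dir}(\alpha')$ is Dirichlet with total in $[2\cdot2^n,2A\cdot2^n]$.

Under all these priors, the probability that one of the first $2^n$ cases falls outside the subcube tends to zero uniformly as $\epsilon\to0$. The binary bound therefore applies with half the constant.

**Part (b).** Consider
$$U=\frac1{N(N-1)}\sum_{i\ne j}\Pi_{Z_iZ_j},\qquad Y=E[U\mid\theta]=\|\Pi\theta\|^2.$$
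Let $\zeta$ be the Frobenius norm of $\Pi\,\mathrm{diag}(\theta)\,\Pi$. Then
$$\sum_{x,y}\theta_x\theta_y\Pi_{xy}^2=\zeta^2,\qquad\sum_x\theta_x(\Pi\theta)_x^2\le\zeta Y.$$
In the conditional variance of $U$, only pairs of terms that share an index contribute. This gives
$$\mathrm{Var}(U\mid\theta)\le4\zeta Y/N+4\zeta^2/N^2.\tag{8}$$

From $2\theta_x\theta_y\le\theta_x^2+\theta_y^2$ we get $\zeta^2\le(r/D)\|\theta\|^2$. Consider $\pi^A$, or any Dirichlet prior with its margins. Summing over the lines $\ell$ in direction $1$ gives
$$E\|\theta\|^2\le\sum_\ell E\,\theta(\ell)^2=\frac{d_1A+1}{a+1}\le\frac{2d_1}D.$$
So $\zeta\le15\sqrt{d_1r}/D$ with probability at least $0.99$.

Put $y=\eta r/(aD)$. On this event, the assumption on $N$ gives $\zeta/N\le15y/(C\eta)$. For a large absolute $C$, (8) and Chebyshev's inequality then give
$$|U-Y|<\tfrac14\max\{Y,y\}$$
with conditional probability at least $0.99$.

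Under each of the Dirichlet priors, $Y\ge y$ with probability at least $0.99$, by Lemma 10. Under $\pi^A$, Lemma 9 gives $P(Y>y/4)\le8/(\eta A)$, which is at most $0.01$ for $A\ge A_0=800/\eta$. Thus the event $\{U>y/2\}$ has probability at least $0.97$ under every competing mixture, and at most $0.03$ under $\pi^A$. ■
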